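# Logically-Constrained Reinforcement Learning from One Noisy Bit: Asymptotic Optimality for Almost Every Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning for Linear Temporal Logic (LTL) in an unknown finite Markov Decision Process (MDP) whose state is hidden. The agent can reset the process during training. At each step it sees the label of the current state and one reading of a noisy sensor. We give an algorithm that is told nothing about the states, the transitions or the sensor probabilities. For every finite MDP, every LTL formula and Lebesgue-almost every sensor with at least two readings, the satisfaction probability of its policies converges almost surely to the supremum over all observation-based policies. Its estimate of that supremum converges too. One generic noisy bit therefore suffices, however many states there are, and even when every finite-memory policy has satisfaction probability zero. Without the bit the statement is false for every learner. The main step shows that, for almost every sensor, a risk that can be made arbitrarily small can be made exponentially small relative to progress. The guarantee is asymptotic, and the algorithm is not efficient.

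## 1 Introduction

Markov Decision Processes (MDPs) model an agent whose actions have random outcomes, and Reinforcement Learning (RL) looks for a good policy when the model is unknown. Hasanbeig, Abate and Kroening [1] gave such an agent its task as a formula of Linear Temporal Logic (LTL). They asked two things of the learner: a policy that maximises the probability of satisfying the formula, and the value of that probability. When the state is visible, optimal policies are now known to be learnable in the limit [6,7]. The last question raised in [1] is what can be done when the agent is uncertain about its state.

This case has a difficulty of its own. A formula such as $\square\lozenge t$ must be served forever, so the risk accepted for each visit to $t$ has to tend to zero. With a hidden state this can require unbounded memory. It can also require the transition probabilities to ever greater precision, which no finite amount of training provides. Section 5 gives examples of both effects.

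**Contributions:** We show that, when labels are observed exactly, almost every sensor removes the obstacle to learning. A single algorithm converges to the optimal satisfaction probability for every LTL formula, every finite MDP and almost every sensor with two or more readings (Theorem 1). There is no assumption on the transition structure, and no bound on the number of states is supplied. The optimum is taken over policies with arbitrary memory.

The proof has three parts.

1. Almost every sensor, even a binary one, can statistically distinguish two families of hidden paths that never meet (Theorem 2).
2. Let such a sensor have positive entries, and suppose that the task can be achieved with probability arbitrarily close to one using a noisier copy of it. Then the sensor itself admits plans whose ratio of risk to progress is exponentially small in their length (Theorem 3). These plans tolerate a fixed error in the model.
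3. The learner identifies in the limit a region of models on which such plans are valid. It does not need to identify the true model (Theorem 4).

We also show that with no sensor, learning can fail completely for almost every choice of probabilities on a known transition graph (Theorem 5).

**Related Work:** For visible states, rewards that are correct for suitable parameter values were constructed in [2,3]. Finite-sample guarantees are impossible for general LTL without prior knowledge [4,5]. Le et al. [6] proved learnability in the limit, and [7,8] give further convergent algorithms for reachability. These are the closest results to ours, and all of them need the state. Temporal tasks under imperfect observation are treated in [9,10,11]. To our knowledge, no earlier work proves convergence to the unrestricted optimum for all of LTL in an unknown process with a hidden state.

For known partially observable MDPs, the value cannot be approximated in general [12], the value-one problem is undecidable [13], and Büchi objectives can need infinite memory and depend on the exact probabilities [14]. Positive results restrict the policies to finite memory [15], concern average rewards [16], assume that the state is revealed from time to time [17,18], or assume that a known state stays known [19]. A sensor with positive entries does not supply either of the last two properties.

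Finite-horizon rewards can be learned under one-step or multi-step rank conditions on the observations [20,21]. Those guarantees do not control events at infinity. Theorem 2 is in the spirit of generic identifiability for hidden Markov models [22], but it holds for every transition function. We also use Blackwell's garbling of experiments [23] and Gold's identification by enumeration [24]. Our pumping lemma is a relative of the factorisation arguments of Simon [25].

**Organization:** Section 2 fixes the model. Section 3 states the main theorem and the two structural results behind it. Section 4 characterises the optimal probability and gives the algorithm. Section 5 contains two case studies. The proofs are in the appendices.

## 2 Background

**Definition 1 (MDP and Sensor).** An MDP $\mathbf M=(\mathcal S,\mathcal A,s_0,P,\mathcal{AP},L)$ has finite sets of states, actions and atomic propositions, an initial state $s_0$, transition probabilities $P(s,a,s')$ and a labelling $L:\mathcal S\to2^{\mathcal{AP}}$. A *sensor* with a finite set $Z$ of readings is a stochastic matrix $O$ indexed by $\mathcal S\times Z$. It is *positive* if all its entries are positive. The agent sees $L(s_0)$. After each transition to a state $s$, it sees $L(s)$ and a reading drawn independently from $O(s,\cdot)$. ⌟

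**Definition 2 (Policy).** A *history* is a finite sequence of triples (action, label, reading). A *policy* maps histories to distributions over actions. A *decision tree* is a deterministic policy, possibly of finite depth. For an LTL formula $\varphi$, the optimal probability of satisfaction is
$$\mathit{PSP}^*=\sup_\pi {\Pr}^\pi\big(L(s_0)L(s_1)\cdots\models\varphi\big).\qquad\lrcorner$$

We use the standard fact that policies and mixtures of deterministic policies are interchangeable, in a way that does not depend on the model.

**Definition 3 (Product).** Translate $\varphi$ into a deterministic parity automaton with state set $\mathcal Q$ [26]. A run is accepting if the largest priority seen infinitely often is even. The product with $\mathbf M$ has state set $\mathcal X=\mathcal S\times\mathcal Q$, of size $N$, and inherits the priorities. A *layer* is a set $\mathcal S\times\{q\}$. A *support* is a subset of a layer, possibly empty. ⌟

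The agent sees the labels, so it knows the current layer and priority. For a history $h$, let $M_h(x,x')$ be the probability that the actions of $h$, played from $x\in\mathcal X$, produce the observations of $h$ and end in $x'$. Then $M_{hg}=M_hM_g$. We write
$$B[h]=\{x':M_h(x,x')>0\text{ for some }x\in B\},\qquad x[h]=\{x\}[h].$$
For a positive sensor, $B[h]$ depends only on the actions and labels of $h$.

**Definition 4 (Learner).** A learner is given $\varphi$, $\mathcal A$, $\mathcal{AP}$ and $Z$. In each stage $k=1,2,\dots$ it performs finitely many actions and resets to $s_0$. It then outputs a policy $\pi_k$ and a number $\mathit{PSP}_k$. ⌟

## 3 Constrained Policy Synthesis with a Hidden State

**Problem 1.** Find a learner for which both $\Pr^{\pi_k}(\varphi)$ and $\mathit{PSP}_k$ converge almost surely to $\mathit{PSP}^*$.

**Theorem 1.** There is a computable learner with the following property. For every finite MDP $\mathbf M$ and every finite $Z$ with $|Z|\ge2$, there is a Lebesgue-null set of sensors outside which the learner solves Problem 1 for every LTL formula. ⌟

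The proof uses only the parity automaton, so it covers all $\omega$-regular properties. We now describe the sensors for which it works.

For an even priority $i$, let $\Omega_i$ be the event that no priority above $i$ is ever visited and priority $i$ is visited infinitely often.

**Definition 5 (Winning Supports).** The family $\mathcal W_i(O)$ consists of the supports $B$ such that, for every $\varepsilon>0$, a single policy achieves $\Omega_i$ with probability at least $1-\varepsilon$ from every state of $B$. ⌟

This family is closed under subsets. Let $\Gamma_\delta$ be the $Z\times Z$ stochastic matrix that keeps a reading with probability $1-\delta$ and otherwise replaces it by a uniformly random one. An agent with sensor $O$ can simulate $O\Gamma_\delta$, so $\mathcal W_i(O\Gamma_\delta)\subseteq\mathcal W_i(O)$.

**Definition 6 (Separating Sensor).** Fix $\nu$ actions, $\nu$ labels and sets $Y_0,\dots,Y_\nu\subseteq\mathcal S$. Consider the positive-probability paths of $\nu$ transitions with these actions and labels. A pair $(s,s')$ joined by such a path is *inside* if all such paths from $s$ to $s'$ are in $Y_t$ at every time $t$. It is *outside* if all of them avoid $Y_t$ at every time $t$.

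A *separator* is a function $f:Z^\nu\to\mathbb R$ of the readings whose conditional expectation, given the actions, labels and end points, is $1$ for inside pairs and $0$ for outside pairs. The sensor is *separating* if, for some $\nu\ge1$, a separator exists for every choice of actions, labels and sets. ⌟

**Definition 7 (Regular Sensor).** A sensor $O$ is *stable* if there is $\delta>0$ with $\mathcal W_i(O\Gamma_\delta)=\mathcal W_i(O)$ for every even $i$. It is *regular* if it is positive, separating and stable. ⌟

**Theorem 2.** For every finite MDP, every LTL formula and every finite $Z$ with $|Z|\ge2$, almost every sensor is regular. ⌟

A sensor with linearly independent rows is separating with $\nu=1$, but that requires $|Z|\ge|\mathcal S|$. Theorem 2 applies when there are far fewer readings than states.

Next we break infinite-horizon policies into finite pieces.

**Definition 8 (Trial).** Fix an even $i$ and a family $\mathcal V$ of supports. A *$\mathcal V$-trial* from a support $B$ is a policy that stops within a bounded horizon and then names a member of $\mathcal V$. It *fails* if it visits a priority above $i$ or ends outside the named set. It *scores* if it does not fail and visits priority $i$ after time $0$. It has *ratio below $\rho$* if
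$${\Pr}_y(\text{fail})<\rho\,{\Pr}_y(\text{score})\quad\text{for all }y\in B.\qquad\lrcorner$$

Suppose that every member of $\mathcal V$ has trials of arbitrarily small ratio. The *chained policy of accuracy $k$* runs trials one after another, each from the set named by the previous one. It uses trials of ratio below $2^{-k-j}$ when exactly $j-1$ earlier trials have visited priority $i$ after their start.

**Lemma 1.** For any sensor:

(a) The chained policy achieves $\Omega_i$ with probability at least $1-2^{-k}$ from every state of its initial support. In particular $\mathcal V\subseteq\mathcal W_i(O)$.

(b) Every member of $\mathcal W_i(O)$ has $\mathcal W_i(O)$-trials of arbitrarily small ratio. ⌟

A small relative error in the model can change the ratio of a trial by a factor exponential in its horizon. Lemma 1(b) is therefore too weak for learning, and we need a quantitative version.

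**Definition 9 (Productive Support).** A support $B$ is *productive* for $\mathcal V$ if there is a constant $C$ with the following property. For every $k\ge1$, some $\mathcal V$-trial from $B$ has horizon at most $Ck$, ratio below $2^{-k}$, and scoring probability at least $2^{-Ck}$ from every state of $B$. ⌟

**Theorem 3.** Let $O$ be positive and separating, let $\delta\in(0,1]$, and put $\mathcal W=\mathcal W_i(O\Gamma_\delta)$. Under the sensor $O$, every member of $\mathcal W$ is productive for $\mathcal W$. ⌟

The proof starts from one successful run under the noisier sensor. It cuts the run at the moments where the agent could safely confirm its progress. Between these moments the run is exponentially unlikely, and this forces every path that leads to a failure to stay apart from the run for a long time. The better sensor suppresses such paths exponentially. The margin gained allows us to pump the run.

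## 4 Probability of Property Satisfaction

An *opening* is a finite decision tree whose leaves are each marked with an even priority $i$ and a support. Its *yield* is the probability of ending in the marked support.

**Lemma 2.** For any sensor, $\mathit{PSP}^*$ is the supremum of the yields of the openings whose marks $(i,B)$ satisfy $B\in\mathcal W_i(O)$. ⌟

The learner thus needs a model and its winning supports. Different models may produce the same observations, so it works with hypotheses that can be refuted.

**Definition 10 (Hypothesis).** A hypothesis consists of:

- a finite state set with an initial state and a labelling;
- a compact set $U$ of models $\theta=(P,O)$ on these states, obtained by confining each entry to a closed rational interval;
- a family $\mathcal V_i$ of supports for each even $i$;
- a positive integer $C$.

It is *consistent at stage $k$*, with *witness* $\theta\in U$, if the following hold.

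**(C1)** For all $i$, all $B\in\mathcal V_i$ and all $j\le k$, some $\mathcal V_i$-trial from $B$ of horizon at most $Cj$ has ratio below $2^{-j}$ in every model of $U$.

**(C2)** For all $i$ and all families $\mathcal V$: if every member of $\mathcal V$ has a $\mathcal V$-trial of horizon at most $k$ and ratio below $1/C$ in $\theta$, then $\mathcal V\subseteq\mathcal V_i$.

**(C3)** The model $\theta$ has the observed initial label. Under uniformly random actions, it gives each history of length at most $\lceil\log_2k\rceil$ a probability within $k^{-1/3}$ of its frequency in stage $k$. ⌟

**Algorithm 1.** Fix an effective enumeration of the hypotheses. In stage $k$:

1. Run $k$ episodes of length $\lceil\log_2k\rceil$ with uniformly random actions.
2. Find the first consistent hypothesis among the first $k$, and a witness $\theta_k$. If there is none, give an arbitrary output.
3. Among the openings of depth at most $\lceil\log_2k\rceil$ whose marks satisfy $B\in\mathcal V_i$, find one of largest yield in $\theta_k$. Output this yield as $\mathit{PSP}_k$.
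4. Output the policy $\pi_k$ that plays this opening and then the chained policy of accuracy $k$ for the mark it reaches. When it needs a ratio below $2^{-j}$, it searches for a trial of horizon at most $Cj$ that achieves this throughout $U$. If there is none, it continues arbitrarily.

A trial of bounded horizon has finitely many real parameters, and its failure and scoring probabilities are polynomials in these parameters and in $\theta$. All the searches are therefore effective, by the decision procedure for real closed fields [27]. The trials can be taken rational, since their inequalities are strict and $U$ is compact.

**Theorem 4.** If the sensor is regular, then Algorithm 1 solves Problem 1. ⌟

Theorem 1 follows from Theorems 2 and 4, because there are only countably many formulae.

## 5 Case Studies

### 5.1 Finite memory does not suffice

Let $\varphi=\square\lozenge t$. The initial state is the only one labelled $t$. From it the process moves to one of two hidden states, each with probability $1/2$. The agent may wait, which leaves the hidden state unchanged, or guess it. A correct guess leads back to the initial state and a wrong guess leads to a trap.

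Take a positive sensor whose rows for the two hidden states differ. By waiting longer before each guess, the agent can make the sum of its error probabilities arbitrarily small. So $\mathit{PSP}^*=1$.

A finite-memory policy induces a finite Markov chain. Suppose that a bottom component of this chain contains the state labelled $t$. Then it contains a sequence of readings followed by a correct guess. The same readings can occur in the other hidden state, so the trap is reachable from the component, a contradiction. Every finite-memory policy therefore satisfies $\varphi$ with probability zero. No search over finite controllers can prove Theorem 1.

### 5.2 The sensor is needed

**Theorem 5.** Let $\varphi=\square\lozenge t$, and let all rows of the sensor be equal, as happens when $|Z|=1$. There is a finite labelled transition graph such that:

(a) $\mathit{PSP}^*=1$ for every assignment of positive probabilities to its transitions;

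(b) for every learner, computable or not, and almost every assignment, almost surely $\Pr^{\pi_k}(\varphi)=0$ for all $k$. ⌟

Thus neither the condition $|Z|\ge2$ nor the null set can be dropped from Theorem 1. Generic transition probabilities are no substitute for a generic sensor.

## 6 Conclusion

Both goals of logically-constrained RL, an optimal policy and the optimal probability, can be attained in the limit when the state is hidden. This holds for every finite MDP with observed labels and almost every sensor with at least two readings.

Several limitations remain. We give no rate of convergence, and the algorithm is model-based and uses exhaustive search. The exceptional set of sensors depends on the MDP, and we give no test for membership in it. It would be interesting to find a practical algorithm with the same guarantee, and to treat noisy labels.

## Appendix 1

For a deterministic policy $\pi$, let $\ell_i(y,h)$ be the probability that the continuation of $\pi$ after $h$, started in $y$, misses $\Omega_i$. There are finitely many supports and priorities. So there is $c_0\in(0,1)$ such that a support belongs to $\mathcal W_i$ whenever one policy misses $\Omega_i$ with probability below $c_0$ from each of its states. In particular,
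$$B_{i,h}=\{y\text{ in the layer reached by }h:\ \ell_i(y,h)<c_0\}\in\mathcal W_i .$$
By averaging, every $B\in\mathcal W_i$ has deterministic policies with $\sum_{y\in B}\ell_i(y,\emptyset)$ arbitrarily small, where $\emptyset$ is the empty history.

**Proof of Lemma 1:** (a) Call the trials that use the bound $2^{-k-j}$ phase $j$. Until a failure occurs, each trial starts inside its support, so it scores with probability at least a positive constant depending on $j$. Hence each phase almost surely ends in a score or a failure. A phase contains at most one score. Summing the ratio inequality over its trials shows that the first failure occurs in phase $j$ with probability at most $2^{-k-j}$. Now sum over $j$.

(b) Take a deterministic policy with $\sum_{y\in B}\ell_i(y,\emptyset)\le\varepsilon$. Run it for a fixed time, long enough to visit priority $i$ after time $0$ with probability at least $1-2\varepsilon$ from each state of $B$. Then name $B_{i,h}$. This trial fails with probability at most $\varepsilon+\varepsilon/c_0$. ⌟

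**Proof of Lemma 2:** An opening can be continued by near-winning policies for its marks, so its yield is at most $\mathit{PSP}^*$.

Conversely, take a deterministic $\varepsilon$-optimal policy. Let $F_{i,t}$ be the event that the suffix from time $t$ satisfies $\Omega_i$. These events increase with $t$, are determined by the observations, and have union $\varphi$. By Lévy's zero-one law, almost surely on $\varphi$ there is an $i$ with $\Pr(F_{i,t}\mid h_t)\to1$, where $h_t$ is the history at time $t$.

So for large $t$, with probability at least $\mathit{PSP}^*-2\varepsilon$, some $i$ satisfies $\Pr(F_{i,t}\mid h_t)\ge1-c_0\varepsilon$. Mark such a leaf with $(i,B_{i,h_t})$, and mark the other leaves with the empty set. By Markov's inequality, the state at such a leaf lies outside $B_{i,h_t}$ with conditional probability at most $\varepsilon$. The yield is at least $\mathit{PSP}^*-3\varepsilon$. ⌟

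## Appendix 2

**Theorem 2.** If $|Z|\ge2$, almost every sensor is regular.

**Proof:** Almost every sensor is positive.

*Stability.* By Lemma 1, $B\in\mathcal W_i(O)$ if and only if $B$ belongs to a family all of whose members have trials of arbitrarily small ratio. This is a Borel condition on $O$. In the definition of stability $\delta$ may be taken rational, so the unstable sensors form a Borel set.

Applying $\Gamma_\delta$ moves a sensor along the straight line towards the uniform sensor. Along each such ray the finite families $\mathcal W_i$ are monotone, so the ray contains finitely many unstable sensors. Integration in polar coordinates shows that the unstable sensors form a null set.

*Separation.* Put $m=|\mathcal S|^2$ and $\nu=(m+1)^{|\mathcal S|+1}$. There are finitely many choices of actions $a_t$, labels $\sigma_t$ and sets $Y_t$, so we fix one. Let $\Pi_t$ be the diagonal projection onto $Y_t$. Let $T_t$ be the matrix $P(s,a_t,s')\mathbf 1[L(s')=\sigma_t]$, with zero in every entry for which exactly one of $s\in Y_{t-1}$ and $s'\in Y_t$ holds. Then $\Pi_{t-1}T_t=T_t\Pi_t$, and no path between an inside or outside pair has been removed.

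Fix a reading $z^*$, and put $o=O(\cdot,z^*)$ and $D=\operatorname{diag}(o)$. It suffices to show that, for almost every $o$,
$$T_1\cdots T_\nu\Pi_\nu\in\operatorname{span}\{T_1D^{e_1}\cdots T_\nu D^{e_\nu}:e\in\{0,1\}^\nu\}.\tag{1}$$
Indeed, the same linear combination of the functions $\prod_{t:e_t=1}\mathbf 1[z_t=z^*]$ is then a separator.

Split $T_1\cdots T_\nu$ into $m+1$ factors of equal length. If one factor has larger rank than the whole, pass to it and repeat. The rank can increase at most $|\mathcal S|$ times. We therefore obtain consecutive factors $A_0,\dots,A_m$ that all have the same rank $r$ as their product. If $r=0$, then (1) is trivial, so assume $r\ge1$.

Let matrices act on row vectors, and let $V_j$ be the row space of $A_j$. Then $A_{j+1}$ maps $V_j$ bijectively onto $V_{j+1}$. For $j<m$, define an operator $D_j$ on $V_j$ by
$$(vD_j)A_{j+1}=vDA_{j+1}.$$
It depends linearly on $o$. Use the bijections to identify all the $V_j$ with one space $V$. Inserting $D$ between $A_j$ and $A_{j+1}$ now amounts to applying $D_j$. The projections $\Pi_t$ at the ends of the factors preserve the spaces $V_j$. They induce a single projection $\Pi$ on $V$, which commutes with every $D_j$.

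Consider the characteristic polynomials of $D_j$ on the range and on the kernel of $\Pi$. Their resultant is a polynomial in $o$. It is not identically zero: when $o$ is the indicator of the set $Y_t$ at the end of $A_j$, we have $D_j=\Pi$. So for almost every $o$ and every $j$, the two polynomials are coprime, and $\Pi$ is a polynomial in $D_j$.

Put $\mathcal U_0=\mathbb R I$ and $\mathcal U_{j+1}=\mathcal U_j+\mathcal U_jD_j$. These spaces of operators have dimension at most $r^2\le m$, so $\mathcal U_{j+1}=\mathcal U_j$ for some $j<m$. Then $\mathcal U_j$ contains every power of $D_j$, and hence contains $\Pi$. Thus $\Pi$ is a linear combination of the products $D_0^{e_0}\cdots D_{m-1}^{e_{m-1}}$ with $e_j\in\{0,1\}$, which gives (1).

Finally, since $|Z|\ge2$, a null set of vectors $o$ corresponds to a null set of sensors. ⌟

## Appendix 3

**Theorem 3.** If $O$ is positive and separating, then every member of $\mathcal W=\mathcal W_i(O\Gamma_\delta)$ is productive under $O$.

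**Proof:** Write $\Gamma=\Gamma_\delta$. Call the readings of $O$ *fine* and those of $O\Gamma$ *coarse*. All trials below are $\mathcal W$-trials. They see fine readings and can produce coarse ones by applying $\Gamma$.

All decision trees, the matrices $M_h$, the losses $\ell=\ell_i$ and the constant $c_0$ refer to the coarse sensor. Let $\mu\in(0,1/2]$ be a lower bound on the nonzero entries of the one-step matrices $M_h$.

### Step 1: Safe play

An action is *safe* at $B\in\mathcal W$ if $B[h]\in\mathcal W$ for every one-step history $h$ with that action. A history or decision tree is *safe from $B$* if each of its actions is safe at the support reached so far. Safety passes to subsets of $B$, and safe play from a state of $B$ never visits a priority above $i$.

To *follow* a safe history is to play its actions and, at the first label that differs, to stop and name the current support. This causes no failure.

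If $g$ continues $h$ under a deterministic policy, then $\ell(y,h)\ge M_g(y,y')\ell(y',hg)$. Hence:
$$\text{if }\ell(\cdot,h)<c_0\mu^\tau\text{ on a support }K,\text{ then }K\in\mathcal W\text{ and the next }\tau\text{ steps are safe from }K.\tag{2}$$
In particular, every member of $\mathcal W$ has a safe action.

**Lemma 3 (Composition).** Suppose that for all large $k$ there is a trial from $B$ of horizon $O(k)$ such that, for each $y\in B$,
$$p_y\ge2^{-O(k)},\qquad{\Pr}_y(\text{fail})=O(2^{-k})\,p_y.$$
Here $p_y$ is the probability that the trial does not fail and either scores or names a productive set. Then $B$ is productive.

*Proof.* Let $C$ serve all productive sets. Run the given trial with parameter $C'k$. If it has not visited priority $i$ after time $0$ and it names a productive set, continue with that set's trial for $k+1$. The scoring probability $p$ of the result is at least $2^{-C(k+1)}p_y$. Its failure probability is at most $O(2^{-C'k})p_y+2^{-k-1}p$. Take $C'$ large. ⌟

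### Step 2: Renewals

A *hub* is a nonempty $H\in\mathcal W$ such that for all $y,y'\in H$ there is a history $w_{y,y'}$, safe from $H$, with $y'\in y[w_{y,y'}]$ and $H[w_{y,y'}]\subseteq H$.

Let $x\in K\in\mathcal W$. The pair $(x,K)$ *leads to* $H$ if for all large $k$ there is a trial from $K$ of horizon $O(k)$ with two properties. It fails with probability at most $2^{-k}$ from every state of $K$. From $x$, it names $H$ without failing with probability bounded below independently of $k$.

Let $g$ be safe from $K$, and let $x'\in x[g]$. We call $(x,K,g,x')$ a *renewal* if $(x,K)$ leads to a hub $H$ and some history $w$, safe from $H$, satisfies
$$x'\in H[w]\subseteq x[g].$$
If a segment of a safe run is a renewal, then so is the whole run. To see this, follow the prefix before starting the trial, and append the suffix to $w$.

**Lemma 4.** There is $c_1>0$ such that the following holds for all large $\tau$. If a decision tree of depth $\tau$ is safe from $K$ and is run from $x\in K$, then the run is a renewal with probability at least $1-e^{-c_1\tau}$.

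*Proof.* We show that every infinite safe tree has a renewal of positive probability from $x$. By König's lemma, one then occurs within a depth $n_0$ that is independent of the tree, $x$ and $K$. So every $n_0$ steps contain a renewal with conditional probability at least $\mu^{n_0}$, which proves the lemma.

A *node* of the tree is a pair $(h,y)$, where $h$ is consistent with the tree and $y\in x[h]$. Its *descendants* are the nodes $(hw,y')$ with $y'\in y[w]$, and its *signature* is $(y,K[h])$. Choose a node $(h_0,y_0)$ whose set of descendant signatures is minimal, and put $K_0=K[h_0]$. Then every descendant of $(h_0,y_0)$ has a descendant with signature $(y_0,K_0)$.

Define a finite controller that ignores readings. Its memories are the pairs $(y_0[w],K_0[w])$ for which $h_0w$ is consistent with the tree and $y_0[w]\ne\emptyset$. In memory $m$, it chooses uniformly among the actions that the tree plays after the histories $h_0w$ with that memory. These actions are safe at the second component. The controller updates both components from the label, and halts if the first becomes empty.

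The controller induces a Markov chain on the pairs $(y,m)$ with $y$ in the first component of $m$. Every such pair comes from a descendant node, and the controller can imitate the tree from that node. So a bottom component $R$ of the chain contains a pair $(y_0,m^*)$ with $m^*=(y_0[w],K_0)$ for some $w$.

Put $R_m=\{y:(y,m)\in R\}$ and $H=R_{m^*}$. Since $R$ is closed and strongly connected, $H$ is a hub. Also $y_0\in H\subseteq y_0[w]$. It remains to show that $(y_0,K_0)$ leads to $H$, for then $(y_0,K_0,w,y_0)$ is a renewal.

Run the controller from memory $m^*$ for $n$ blocks of $\nu$ steps. In each block, evaluate the separator for the sets $Y_t$ given by $R_{m_t}$, where $m_t$ is the memory at time $t$. If the average is at least $1/2$, continue for at most $|R|$ steps, and name $H$ as soon as the memory is $m^*$. In all other cases, name the second component of the memory.

Given the actions, the labels and the states at the block boundaries, the separator values are independent and uniformly bounded. If the run starts in $R$, all their means are $1$. If the run is outside $R$ after the $n$ blocks, all their means are $0$, because $R$ is closed. A failure requires this second case together with an average of at least $1/2$. By Hoeffding's inequality, it has probability exponentially small in $n$. From $y_0$, the test passes with probability tending to one, and $m^*$ is then reached with probability bounded below. ⌟

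In particular, every pair $(x,K)$ leads to some hub. If all hubs are productive, then so is every nonempty $K\in\mathcal W$: choose $x\in K$ uniformly, run its trial, and apply Lemma 3. The empty set is trivially productive. It therefore suffices to treat hubs.

### Step 3: Pumping

**Lemma 5.** For every dimension $n$, every $\kappa\in(0,1)$ and every finite set of tags, there is $T$ with the following property. Let $A_1\cdots A_T$ be a word of substochastic $n\times n$ matrices with nonzero entries at least $\kappa$, whose positions $0,\dots,T$ carry tags. Let $A$ be its product. Then one can choose disjoint factors, each with the same tag at both ends, such that repeating each of them $k\ge1$ times gives a product $A^{(k)}$ with the zero pattern of $A$ and
$$A^{(k)}(y,y')\le\big(e^TA(y,y')\big)^k\quad\text{for all }y,y'.$$

*Proof.* For a word $u$, define $B[u]$ from its zero pattern as before. The *width* of $u$ is the number of distinct sets $B[u]$ as $B$ varies. It is at most $2^n$, and it is at most the width of any factor of $u$.

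Take $T=m^{m+1}$. For $j=1,\dots,m+1$, cut the word into parts of length $m^j$. The average width of the parts does not increase with $j$. So for some $j\le m$, it drops by at most $2^n/m$ from level $j$ to level $j+1$. Call the parts of length $d=m^j$ *blocks* and those of length $md$ their *parents*. A block is *good* if it has the width of its parent. At most a fraction $2^n/m$ of the blocks are not good.

For a good block $u$, let $p$ be the prefix of its parent that ends with $u$. Every set $B[p]$ has the form $B'[u]$. The widths of $p$ and $u$ agree, so these two collections of sets coincide. Colour $u$ by its final tag and by the zero patterns of $u$ and $p$. The number $\chi$ of colours does not depend on $m$.

Suppose that $u$ and $u'$ have the same colour and parent, with $v$ between them. Then $vu'$ fixes every set $B[p]$, and hence every set $B[u]$. So $u$, $u'$ and $uvu'$ have the same zero pattern.

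Scan each parent from left to right. At a good block $u$ whose colour recurs, form the *piece* $uvu'$, where $u'$ is the last block of that colour, and resume after it. Every other block met is a piece by itself. There are at most $(\chi+2^n)T/(md)$ pieces. The factors to be repeated are the words $vu'$. Repeating them preserves zero patterns.

On a path from $y$ to $y'$ through $u(vu')^k$, every entry $v(x,x')$ that is used has $x\in y[u]$ and $y'\in x'[u']$. Such an entry is at most $\kappa^{-2d}(uvu')(y,y')$. Therefore
$$\big(u(vu')^k\big)(y,y')\le\big(n^2\kappa^{-2d}(uvu')(y,y')\big)^k.$$
The corresponding bound holds for a one-block piece, whose nonzero entries lie in $[\kappa^d,1]$. Multiply over the pieces and use $\sum a^k\le(\sum a)^k$. The product of the constants $n^2\kappa^{-2d}$ is $e^{O(T/m)}$, which is at most $e^T$ for large $m$. ⌟

### Step 4: A reference run

Suppose that a hub $H_0$ is not productive. We will choose a large multiple $\tau$ of $\nu$ and then a small $\varepsilon$. Take a deterministic policy $\pi$ with $\sum_{y\in H_0}\ell(y,\emptyset)\le\varepsilon$.

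Cut a run of $\pi$ into *windows* $g_1,g_2,\dots$ of length $\tau$, with states $X_0,X_1,\dots$ at the boundaries. Let $K_l$ be the set of states $y$ in the current layer with $\ell(y,g_1\cdots g_l)<c_0\mu^\tau$. By (2), the next $\tau$ steps are safe from $K_l$. The run *strays at $b$* if $b$ is the first index with $X_b\notin K_b$. Let $q_b$ be the probability of this, summed over all starting states in $H_0$. Then
$$\sum_bq_b\le\varepsilon/(c_0\mu^\tau).$$

The *type* of a window $g$ is the matrix of the numbers $\lfloor\log_2M_g(y,y')\rfloor$, with $-\infty$ for zero entries. The number of pairs (type, state) is at most some $\Lambda\ge N$ that is polynomial in $\tau$.

Run $\pi$ from a fixed $X_0\in H_0$. Let $E_l$ be the sum of the matrices $M_g$ over the windows $g$ that can continue $g_1\cdots g_{l-1}$ under $\pi$ and have the type of $g_l$. Put $\gamma_l=E_l(X_{l-1},X_l)$. This is the conditional probability, given the past, of the pair (type of $g_l$, $X_l$) that occurred. Hence
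$$\mathbb E[\gamma_l^{-1}\mid\text{past}]\le\Lambda.\tag{3}$$

Put $B_0=H_0$ and $B_l=X_{l-1}[g_l]$. For $a\le b$, an *escape* from $a$ to $b$ is a sequence $y_a,\dots,y_b$ with $y_a\in B_a$, with $y_l\in K_l$ for $a\le l<b$, and with $y_b\notin K_b$. Define
$$\rho_{a,b}=\mathbf 1[\text{the run does not stray before }a]\sum_{\text{escapes}}\ \prod_{l=a+1}^b\frac{M_{g_l}(y_{l-1},y_l)}{M_{g_l}(X_{l-1},X_l)}.$$
In the expectation of $\rho_{a,b}$, the denominators cancel against the probability of the run. For $a\ge1$ we also have $M_{g_a}(X_{a-1},X_a)\le\mu^{-\tau}M_{g_a}(X_{a-1},y_a)$. For each choice of $X_a,\dots,X_b$, what remains is the probability of a set of runs that stray at $b$. So
$$\mathbb E\rho_{a,b}\le\mu^{-\tau}N^{b-a+1}q_b.$$
Together with (3), this shows that
$$\Xi=\sum_{a\le b\le c}\rho_{a,b}\,(2\Lambda)^{-(c-a)}\prod_{l=b+1}^c\gamma_l^{-1}$$
has expectation at most $4N\mu^{-\tau}\sum_bq_b=O(\varepsilon)$.

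For small $\varepsilon$ we can therefore fix a run that never strays, visits priority $i$ after time $0$, and has $\Xi\le\sqrt\varepsilon<1$. From now on all notation refers to this run. Since $\rho_{l,l}=|B_l\setminus K_l|$, we have $B_l\subseteq K_l$. Matrices of one type agree entrywise within a factor $2$, so for $a<b\le c$,
$$\sum_{\text{escapes from }a\text{ to }b}\ \prod_{l=a+1}^bE_l(y_{l-1},y_l)\le\sqrt\varepsilon\,(8\Lambda)^{c-a}\prod_{l=a+1}^c\gamma_l.\tag{4}$$

Let $n+1$ be the first window that visits priority $i$ after time $0$. Attach $H_0$ to index $0$. To each $l\le n$ for which $(X_{l-1},K_{l-1},g_l,X_l)$ is a renewal, attach a hub $H_l$ that witnesses this. Let $a_0$ be the last index whose hub is not productive. Fix $c$ so that $c+1$ is the next index with a hub, or put $c=n$ if there is none.

The windows $a_0+1,\dots,c$ are not renewals. Given the past, being a renewal depends only on the type and the final state. So Lemma 4 gives $\gamma_l\le e^{-c_1\tau}$ for these windows.

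Take $\tau$ so large that $8\Lambda\le e^{c_1\tau/2}$, and let $a_0\le a<b\le c$. The right side of (4) is at most $e^{-c_1\tau(c-a)/2}$. If the left side is nonzero, it is at least $\mu^{\tau(b-a)}$. Hence every escape of positive weight satisfies
$$b-a\ge\beta(c-a),\qquad\beta=\frac{c_1}{2\ln(1/\mu)}.\tag{5}$$

### Step 5: Using the fine readings

For $a_0<l\le c$, define *move $l$* as follows. Starting from $K_{l-1}$, play on simulated coarse readings the $\tau$ steps that $\pi$ plays after $g_1\cdots g_{l-1}$. Let $g$ be the coarse history obtained. If $g$ has the type of $g_l$ and the test below passes, continue with the support $K_l$. Otherwise stop and name $K_{l-1}[g]$.

For the test, let $Y_t$ be the set of states occupied at time $t$ by paths from $X_{l-1}$ to $X_l$ along $g$. Cut the window into blocks of length $\nu$. For a block with separator $f$, fine readings $\tilde z$ and coarse readings $z$, compute
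$$f(\tilde z)\Big/\prod_t\Gamma(\tilde z_t,z_t).$$
The test passes if the average of these numbers is at least $1/2$.

Condition on $g$ and on the states at the block boundaries. The numbers are then independent, and they are bounded independently of $\tau$. By Bayes' rule, the mean for a block is $\mathbb E[f]/\Pr(z)$, where both quantities are conditional on the block's actions, labels and end points. This is at least $1$ for an inside pair and is $0$ for an outside pair.

Call a transition $(y,y')$ of move $l$ *linked* if $y'\in B_l$ and $X_l\in y[g_l]$. Every path from $X_{l-1}$ to $X_l$ along $g$ stays in the sets $Y_t$. Every path for an unlinked transition avoids them at all times. By Hoeffding's inequality there is $\eta>0$, independent of $\tau$, such that the test passes with probability at least $1-e^{-\eta\tau}$ in the first case and at most $e^{-\eta\tau}$ in the second.

Describe move $l$ by a substochastic matrix $A_l$ on $\mathcal X\cup\{\dagger\}$. For $y\in K_{l-1}$, the entry $A_l(y,y')$ is the probability of continuing in the state $y'\in K_l$, and $A_l(y,\dagger)$ is the probability of continuing in a state outside $K_l$. Put $A_l(\dagger,\dagger)=1$, and let all other entries be zero. Transitions into $\dagger$ count as unlinked, which agrees with $B_l\subseteq K_l$.

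For large $\tau$ we have $A_l(X_{l-1},X_l)\ge\gamma_l/2$. In particular some fine readings pass the test, and by positivity they can occur on any path. So $A_l(y,X_l)>0$ whenever $y\in K_{l-1}$ and $(y,y')$ is linked.

Put $\alpha_a=\prod_{l=a+1}^cA_l(X_{l-1},X_l)$. Fix $\tau$ large enough that also $32\Lambda e^{-\eta\beta\tau}\le e^{-1}$. Let $a_0\le a\le c$ and $r=c-a$. By (4) and (5), the paths through $A_{a+1}\cdots A_c$ from $B_a$ to $\dagger$ that use only unlinked transitions have total weight at most
$$r\,e^{-\eta\beta\tau r}\sqrt\varepsilon\,(16\Lambda)^r\alpha_a\le\sqrt\varepsilon\,e^{-r}\alpha_a.\tag{6}$$

### Step 6: The trial

A move is determined by a decision tree of depth $\tau$, a type, two supports and two states. There are finitely many possibilities. So the nonzero entries of the matrices $A_l$ are at least some $\kappa\in(0,1)$ that does not depend on $\varepsilon$ or $\pi$. Tag position $l$ with $(X_l,K_l)$, take $T$ from Lemma 5, and now fix $\varepsilon$ small enough that also $\kappa^{-3T}\sqrt\varepsilon\le1/2$.

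Split the moves $a_0+1,\dots,c$ into groups of $T$, with at most one shorter group. Pump each full group with parameter $k$. The tags ensure that the supports of consecutive moves still match. They also ensure that the states $X_l$ still form a path, which we call the *spine*.

Let $H=H_{a_0}$, and choose a history $w$, safe from $H$, with $X_{a_0}\in H[w]\subseteq B_{a_0}$. If $a_0=0$, take $w$ empty. In the pumped word, let $G_k$ be the total weight from $H[w]$ to $X_c$, and let $F_k$ be the total weight from $H[w]$ to $\dagger$. The spine gives $G_k\ge\alpha_{a_0}^k$. We claim that
$$F_k=O(2^{-k})\,G_k.\tag{7}$$

Expand $F_k$ over the sequences of states at the group boundaries. Their number does not depend on $k$. Fix a sequence of positive weight. Let $J$ be the last group in which some unpumped path between the prescribed states uses a linked transition, and let $b$ be the index at the end of $J$. If there is no such group, put $b=a_0$. Let $W$ be the unpumped weight of the sequence after $b$. All paths counted in $W$ use only unlinked transitions.

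If $J$ exists, take such a path in $J$, and let its last linked transition be in move $a$. The rest of this path starts in $B_a$ and has weight at least $\kappa^T$. If $J$ does not exist, take $a=a_0$. In both cases (6) gives
$$\kappa^TW\le\sqrt\varepsilon\,e^{-(c-b)}\alpha_b.$$
Apply Lemma 5, allowing a factor $\kappa^{-T}$ for the short group. The pumped weight of the sequence after $b$ is at most
$$(\kappa^{-T}e^{c-b}W)^k\le(\kappa^{-2T}\sqrt\varepsilon\,\alpha_b)^k.$$

If $J$ exists, keep the sequence up to the start of $J$ and then join the spine by the end of $J$. The linked transition makes this possible, and pumping preserves zero patterns. From the start of $J$, this alternative has pumped weight at least $(\kappa^T\alpha_b)^k$. If $J$ does not exist, use the whole spine as the alternative. In both cases the alternative contributes to $G_k$. So the fixed sequence has weight at most $(\kappa^{-3T}\sqrt\varepsilon)^kG_k\le2^{-k}G_k$, which proves (7).

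The trial from $H$ has three parts.

1. Choose $y,y'\in H$ uniformly and follow $w_{y,y'}w$. From any state of $H$, this reaches each state of $H[w]$ with probability bounded below. On completion it reaches no other state.
2. Perform the pumped moves.
3. If $c=n$, follow $g_{n+1}$ and name the current support. From $X_c$ this scores with constant probability. If $c<n$, use the fact that $(X_c,K_c)$ leads to the productive hub $H_{c+1}$. Run that trial with a parameter $O(k)$ for which its failure probability is at most $2^{-k}\alpha_{a_0}^k$.

The horizon is $O(k)$. By (7), the failure probability is $O(2^{-k})G_k$. From every state of $H$, the probability of scoring or correctly naming a productive set is at least a constant times $G_k$. By Lemma 3, $H$ is productive, contrary to the choice of $a_0$. So all hubs are productive. ⌟

## Appendix 4

**Theorem 4.** If the sensor is regular, then Algorithm 1 solves Problem 1.

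**Proof:** Condition (C3) involves polynomially many histories. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the true model satisfies (C3) at all large stages. We work on this event.

*Some hypothesis is eventually consistent.* Take the true states and labels, and put $\mathcal V_i=\mathcal W_i(O)$. By stability and Theorem 3, all members of these families are productive, with a common constant $C_0$.

Choose $U$ to contain the true model, to keep its zero entries at zero, and to keep its other entries within a factor $e^{\zeta}$, where $8\zeta C_0\le\ln2$. On $U$, probabilities over a horizon $2C_0j$ change by a factor of at most $e^{4\zeta C_0j}$. The trials with parameter $2j$ thus have ratio below $2^{-2j}e^{8\zeta C_0j}\le2^{-j}$ throughout $U$. So (C1) holds at all stages if $C\ge2C_0$.

By Lemma 1(a), a family that is not contained in $\mathcal W_i(O)$ cannot have trials of arbitrarily small ratio for all its members. There are finitely many families. So for large $C$, the true model satisfies (C2) at all stages.

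*The chosen hypothesis stabilises.* Call a model *equivalent* if it has the true initial label and gives every history its true probability under uniformly random actions. Every policy then has the same law of observations as in the true model. Since labels are observed, it also has the same satisfaction probability.

Suppose that a hypothesis is consistent at infinitely many stages. Then (C1) holds for all $j$. Let $\theta^*$ be a limit point of its witnesses. By (C3), $\theta^*$ is equivalent. Condition (C2) is closed in $\theta$ and becomes stronger as $k$ grows, so $\theta^*$ satisfies it at every stage. Hence $\theta^*$ is a witness at all large stages.

Each hypothesis is thus eventually always consistent or eventually never consistent. So the algorithm eventually uses one fixed hypothesis.

*The estimates are large enough.* Let $\theta^*$ be any limit point of $(\theta_k)$. As above, it is equivalent and satisfies (C2) at every stage. By Lemma 1(b), its winning supports for priority $i$ belong to $\mathcal V_i$. By Lemma 2, for every $\varepsilon>0$ some fixed opening with such marks has yield at least $\mathit{PSP}^*-\varepsilon$ in $\theta^*$. Its yield is continuous in the model. Since $U$ is compact, it follows that
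$$\liminf_k\mathit{PSP}_k\ge\mathit{PSP}^*.$$

*The policies achieve the estimates.* The equivalent models in $U$ form a nonempty set $\mathcal E$ defined by polynomial equations, one for each history. By Hilbert's basis theorem, finitely many suffice. Let $F$ be the sum of the squares of these polynomials. By (C3), $F(\theta_k)=O(k^{-2/3})$.

We use the Łojasiewicz inequality [28, Section 2.6]: if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^m\le c|F|$ for some $m$ and $c$. Apply it with $G$ the distance to $\mathcal E$. It gives $b>0$ and models $\theta_k'\in\mathcal E$ at distance $O(k^{-b})$ from $\theta_k$.

The chosen opening has depth $O(\log k)$, so its yield in $\theta'_k$ is at least $\mathit{PSP}_k-O(k^{-b}\log k)$. By (C1), all the trials that $\pi_k$ searches for exist, and they are valid in $\theta_k'\in U$. Lemma 1(a) and the equivalence of $\theta_k'$ now give
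$$\mathit{PSP}^*\ge{\Pr}^{\pi_k}(\varphi)\ge\mathit{PSP}_k-o(1).$$
Both sequences therefore converge to $\mathit{PSP}^*$. ⌟

## Appendix 5

**Theorem 5.** With a sensor whose rows are equal, there is a graph on which $\square\lozenge t$ always has value one, while every learner obtains probability zero for almost every assignment.

**Proof:** We use a game of repeated rounds, in the manner of [13,14]. A hidden coin shows heads with probability $\lambda\in(0,1)$. The action *toss* tosses it and the action *cut* ends a round. A word *passes* if no completed round had zero tails and some completed round had exactly one tail. Finitely many game states keep track of this. For completed rounds of lengths $k_1,\dots,k_n$, the passing probability is
$$p_\lambda=\prod_j(1-\lambda^{k_j})-\prod_j\big(1-\lambda^{k_j}-k_j(1-\lambda)\lambda^{k_j-1}\big).$$
With $\lceil\lambda^{-k}k^{-1/2}\rceil$ rounds of length $k$, this tends to $1$ as $k\to\infty$.

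Let $\lambda<\lambda'$, and choose $D$ with $k\lambda^{k-1}\le D(\lambda')^k$ for all $k$. If $p_\lambda\ge1/2$, then a union bound gives $\sum_j(\lambda')^{k_j}\ge1/(2D)$, and so $p_{\lambda'}\le e^{-1/(2D)}$. Hence along any sequence of words, $p_\lambda\to1$ for at most one $\lambda$.

We route all tosses through a single probabilistic transition, as in [29]. Replace *toss* by a fixed word of new actions. For each game state $u$ in turn, one action moves $u$ to a common coin state. A second moves the coin state to a heads state or a tails state. A third moves these to marked copies of the appropriate successors of $u$. A final action removes the marks. These actions leave all other states of the game unchanged.

The MDP starts in the only state labelled $t$. From there, any action enters the game with probability $\xi\in(0,1)$. Otherwise it enters a deterministic automaton that checks whether the subsequent actions form a concatenation of *cut* and the word for *toss*. The action *submit* returns to the initial state from a passing game state or an accepting state of the checker. From the other states of the game and the checker it leads to a trap.

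The only free probabilities in this graph are $\xi$ and $\lambda$. Submitting words whose failure probabilities have a small sum proves (a).

While all submissions succeed, the labels are determined by the actions and the readings carry no information. Feeding these observations to a policy defines a probability measure on infinite action sequences that does not depend on $(\xi,\lambda)$. An action sequence satisfies $\varphi$ with positive probability only if it submits infinitely many words, eventually all well formed, along which $p_\lambda\to1$. The sets of such sequences are disjoint for distinct $\lambda$, so only countably many have positive measure. Thus, outside a countable set of $\lambda$, a fixed policy has satisfaction probability zero for every $\xi$.

A learner has countably many possible finite transcripts. For each stage and transcript, average its output over its random seed, with an arbitrary output for incompatible seeds. This gives countably many fixed policies. For a given seed, a transcript has probability at most one, so $\mathbb E\,\Pr^{\pi_k}(\varphi)$ is at most the sum of their satisfaction probabilities. Outside a countable set of $\lambda$ this sum is zero, which proves (b). ⌟
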